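\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\Ared}{\mathrm{Ared}}

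\title{A Short Convergence Proof for Trust-Region Sequential Quadratic Programming with Random Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the trust-region sequential quadratic programming method of Fang, Na, Mahoney, and Kolar for minimizing a stochastic objective under deterministic equality constraints. Their main theorem states that, almost surely, the KKT residual tends to zero and the negative curvature of the reduced Lagrangian Hessian tends to zero along a subsequence. We give a short, self-contained proof of a stronger statement: the stationarity measure is summable in expectation, with exponent two for the first-order method and three for the second-order method. The main observation is that a power of this measure, \textit{divided by the trust-region radius}, contracts in expectation up to a summable error. No martingale limit theorem, random walk, or passage from a limit inferior to a limit is needed. The proof tolerates larger failure probabilities, and it shows that the negative curvature vanishes along the \textit{whole} sequence.
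\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\mR^d}\; f(\bx)=\mE[F(\bx;\xi)]\qquad\text{s.t.}\qquad c(\bx)=\boldsymbol{0},
\end{equation}
in which $c:\mR^d\to\mR^m$ is known exactly, while $f$ and its derivatives are available only through random estimates. \citet{Fang2024} proposed a trust-region sequential quadratic programming (SQP) method for \eqref{eq:problem}, called TR-SQP-STORM. Its estimates may be biased, and in each iteration they may be inaccurate with a fixed probability. The main result of that paper (Theorems 4.15 and 4.17 there) is that, almost surely,
\begin{equation}\label{eq:original}
\lim_{k\to\infty}\|\nabla\mL_k\|=0\qquad\text{and, for the second-order method,}\qquad\liminf_{k\to\infty}\tau_k^+=0.
\end{equation}
Here $\|\nabla\mL_k\|$ is the KKT residual at the $k$-th iterate and $\tau_k^+$ is the negative curvature of the reduced Lagrangian Hessian. The two theorems rest on twelve lemmas and a corollary.

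We prove \eqref{eq:original} from three short lemmas and one recursion. Let $\Delta_k$ be the trust-region radius. Put $\chi_k=\|\nabla\mL_k\|$ and $q=2$ for the first-order method, and $\chi_k=\max\{\|\nabla\mL_k\|,\tau_k^+\}$ and $q=3$ for the second-order method. The savings come from three places.

\begin{enumerate}[label=\textbf{(\alph*)},topsep=2pt,itemsep=2pt,wide]
\item The ratio $V_k=\chi_k^{q+1}/\Delta_k$ satisfies $\mE[V_{k+1}]\le\theta\,\mE[V_k]+C\,\mE[\Delta_k^q]$ with $\theta<1$. Indeed, when $\chi_k$ is much larger than $\Delta_k$, one step barely changes the numerator and is likely to enlarge the denominator. This inequality replaces their Theorem 4.15, Lemma 4.16, and Theorem 4.17, which use a martingale law of large numbers, two random-walk comparisons, a second summability estimate, and a crossing argument.

\item We obtain $\sum_k\mE[\Delta_k^q]<\infty$ by summing the predicted reductions of the accepted steps. This uses no information on the accuracy of gradients or Hessians. It replaces the weighted potential function and the case analysis of their Lemmas 4.10--4.13 and Corollary 4.14.

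\item We never need to bound the decrease of the merit function in terms of the true KKT residual. Their Lemmas 4.3--4.9 therefore reduce to one statement: if an iteration with accurate estimates is unsuccessful, then $\chi_k=\cO(\Delta_k)$.
\end{enumerate}

The outcome is Theorem \ref{thm:main}: for the same algorithm, under the same assumptions on the problem and a weaker condition on the failure probabilities,
\[
\sum_{k=0}^\infty\mE[\chi_k^q]<\infty.
\]
This contains \eqref{eq:original}. It also upgrades $\liminf_k\tau_k^+=0$ to $\lim_k\tau_k^+=0$, a step that \citet[end of Section 4.2]{Fang2024} left open.

\subsection{Literature review}

The closest work is \citet{Fang2024}, from which we take the algorithm, the assumptions, and most of the notation, but no results. Its analysis follows a route developed for unconstrained problems by \citet{Bandeira2014} and \citet{Chen2018}: show that $\Delta_k\to0$, compare $\log\Delta_k$ with a random walk to obtain a limit inferior, and then exclude oscillation. At second order, \citet{Bandeira2014} and \citet{Blanchet2019} obtained convergence along a subsequence. For deterministic methods, enlarging the radius after good steps is known to make every limit point second-order stationary \citep[Theorem 6.6.8]{Conn2000}. Our recursion exploits the same mechanism in expectation.

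Among later papers, \citet{Fang2025} bound, with high probability, the time for a related SQP method to first reach an approximate stationary point. \citet{Fang2026} treat inequality constraints and prove first-order convergence along a subsequence. \citet{Shashaani2026} reduce the analysis of an unconstrained method to the deterministic one by making the failure probabilities summable, which is not the case here. We are not aware of an earlier simplification of the proof of \eqref{eq:original}.

Several ingredients of our proof are borrowed. Controlling inaccurate function values through an adaptive variance bound and the Cauchy--Schwarz inequality comes from \citet{Paquette2020}, and was brought to SQP by \citet{Na2023}. Expanding the Lagrangian is the classical way to analyze a second-order correction; see \citet{Byrd1987} and \citet{Conn2000}. A condition under which a negative power of the radius contracts on average appears in the sample complexity analysis of \citet{Dzahini2026}. Potentials that penalize a step size that is too small for the current error are used for evolution strategies \citep{Akimoto2018}. What we add is the recursion for $\chi_k^{q+1}/\Delta_k$ and the shorter analysis that it permits.

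\subsection{Notation}

Vector norms are Euclidean and matrix norms are spectral. A subscript $k$ indicates evaluation at the iterate $\bx_k$, and a bar marks an estimated quantity. We write $g_k=\nabla f(\bx_k)$, $G_k\in\mR^{m\times d}$ for the Jacobian of $c$ at $\bx_k$, and $c^i$ for the $i$-th component of $c$. The expression $u=\cO(t)$ means $\|u\|\le Ct$, where $C$ depends only on $m$, the parameters of the algorithm, and the constants in the assumptions. In particular, $C$ depends neither on $k$ nor on the realization.

\subsection{Structure of the paper}

Section \ref{sec:2} defines the stationarity measure and the steps, and Section \ref{sec:3} recalls the method. The whole proof is in Section \ref{sec:4}. Section \ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}

The Lagrangian of \eqref{eq:problem} is $\mL(\bx,\bl)=f(\bx)+\bl^Tc(\bx)$. For $G_k$ of full row rank, set
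\[
G_k^\dagger=G_k^T(G_kG_k^T)^{-1},\qquad P_k=I-G_k^\dagger G_k,\qquad \bl_k=-(G_k^\dagger)^Tg_k.
\]
Thus $P_k$ is the orthogonal projector onto $\ker G_k$ and $\bl_k$ is the least-squares multiplier. The KKT vector and the Lagrangian Hessian are
\begin{equation}\label{eq:true}
\nabla\mL_k=(g_k+G_k^T\bl_k,\;c_k)=(P_kg_k,\;c_k),\qquad H_k=\nabla^2f_k+\sum_{i=1}^m\bl_k^i\nabla^2c_k^i.
\end{equation}
The negative curvature is
\begin{equation}\label{eq:tau}
\tau_k^+=\max_{\|\bv\|\le1}\big(-\bv^TP_kH_kP_k\bv\big).
\end{equation}
It equals $|\min\{\tau_k,0\}|$, where $\tau_k$ is the least eigenvalue of $H_k$ reduced to $\ker G_k$. By \eqref{eq:tau}, it is a $1$-Lipschitz function of the matrix $P_kH_kP_k$. A flag $\alpha\in\{0,1\}$ selects the first-order method ($\alpha=0$) or the second-order method ($\alpha=1$), and we put
\[
q=\alpha+2,\qquad
\chi_k=\begin{cases}\|\nabla\mL_k\|&\text{if }\alpha=0,\\ \max\{\|\nabla\mL_k\|,\tau_k^+\}&\text{if }\alpha=1.\end{cases}
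\]

\subsection{Trial steps and second-order correction steps}\label{sec:2.1}

The trial step $\bs_k$ of \citet{Fang2024}, written $\Delta\bx_k$ there, is a gradient step or an eigen step. Either one is a sum of two orthogonal vectors whose squared lengths add up to at most $\Delta_k^2$. The details play no role in the proof, so we allow \textit{any} step with $\|\bs_k\|\le\Delta_k$ for which Assumption \ref{ass:2} below holds. Its second-order correction (SOC) is
\begin{equation}\label{eq:soc}
\bd_k=-G_k^\dagger\{c(\bx_k+\bs_k)-c_k-G_k\bs_k\}.
\end{equation}

\subsection{A summation rule}

For $\theta\in[0,1)$ and nonnegative real numbers $a_k,b_k$,
\begin{equation}\label{eq:sum}
a_{k+1}\le\theta a_k+b_k\ \text{ for all }k\qquad\Longrightarrow\qquad(1-\theta)\sum_{k<n}a_k\le a_0+\sum_{k<n}b_k\ \text{ for all }n.
\end{equation}
To see this, add the first $n$ inequalities and discard $a_n\ge0$.

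\section{Trust-Region SQP with Random Models}\label{sec:3}

This section restates the method of \citet[Section 3]{Fang2024}. Its parameters are $\eta,p_h,p_g,p_f\in(0,1)$, $\kappa_{fcd}\in(0,1]$, $\gamma,\rho>1$, and $r,\Delta_{\max},\kappa_h,\kappa_g,\kappa_f>0$, subject to
\begin{equation}\label{eq:kappaf}
\kappa_f\le\frac{\kappa_{fcd}\,\eta^3}{16\max\{1,\Delta_{\max}\}}.
\end{equation}
It starts from a given point $\bx_0$, a radius $\Delta_0\in(0,\Delta_{\max})$, a reliability parameter $\bar\epsilon_0>0$, and a positive merit parameter.

\subsection{Random models}

Let $\F_{k-1}$ be the $\sigma$-algebra of the history before iteration $k$; it determines $\bx_k$, $\Delta_k$, and $\bar\epsilon_k$. Iteration $k$ draws a gradient estimate $\bar g_k$, a Hessian estimate $\bar\nabla^2f_k$ if $\alpha=1$, and estimates $\bar f(\cdot)$ of $f$ at up to three points: $\bx_k$, $\bx_k+\bs_k$, and $\bx_k+\bs_k+\bd_k$. Let $e_{k,1},e_{k,2},e_{k,3}$ be the absolute errors of these three values, with $e_{k,j}=0$ for a value that is not drawn. The accuracy events are
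\begin{align*}
\A_k&=\{\|\bar\nabla^2f_k-\nabla^2f_k\|\le\kappa_h\Delta_k\},&
\B_k&=\{\|\bar g_k-g_k\|\le\kappa_g\Delta_k^{\alpha+1}\},\\
\mC_k&=\{\max(e_{k,1},e_{k,2})\le\kappa_f\Delta_k^q\},&
\mC_k'&=\{e_{k,3}\le\kappa_f\Delta_k^q\},
\end{align*}
where $\A_k$ is the sure event if $\alpha=0$. Given $\F_{k-1}$, they are required to fail with probability at most $p_h$, $p_g$, $p_f$, and $p_f$, respectively. It is also required that
\begin{equation}\label{eq:variance}
\mE[e_{k,j}^2\mid\F_{k-1}]\le\bar\epsilon_k^2,\qquad j=1,2,3.
\end{equation}
These are conditions (13)--(16) of \citet{Fang2024}, with conditioning on the history as in their proofs. Their conditions on function values are conditional on the step as well, and imply ours by the tower property. A union bound gives
\begin{equation}\label{eq:good}
\mP(\E_k^c\mid\F_{k-1})\le p,\qquad\text{where}\quad\E_k=\A_k\cap\B_k\cap\mC_k\cap\mC_k'\quad\text{and}\quad p=p_h+p_g+2p_f.
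\end{equation}

\subsection{Algorithm design}

Iteration $k$ has four steps.

\medskip\noindent\textbf{Step 1: Estimates.}
Draw $\bar g_k$, and set $\bar\bl_k=-(G_k^\dagger)^T\bar g_k$ and $\bar\nabla\mL_k=(P_k\bar g_k,c_k)$. If $\alpha=0$, choose a matrix $\bar H_k$ and set $\bar\tau_k^+=0$. If $\alpha=1$, draw $\bar\nabla^2f_k$ and define $\bar H_k$ and $\bar\tau_k^+$ by \eqref{eq:true} and \eqref{eq:tau}, with $\bar\nabla^2f_k$ and $\bar\bl_k$ in place of $\nabla^2f_k$ and $\bl_k$.

\medskip\noindent\textbf{Step 2: Trial step.}
Check whether
\begin{equation}\label{eq:gate}
\max\left\{\frac{\|\bar\nabla\mL_k\|}{\max\{1,\|\bar H_k\|\}},\;\bar\tau_k^+\right\}\ge\eta\Delta_k.
\end{equation}
If so, compute $\bs_k$. If not, the iteration is \textit{unsuccessful}; go to Step 4.

\medskip\noindent\textbf{Step 3: Merit function and ratio test.}
The merit function is $\mL_\mu(\bx)=f(\bx)+\mu\|c(\bx)\|$, and its predicted change is
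\[
\Pred_k=\bar g_k^T\bs_k+\tfrac12\bs_k^T\bar H_k\bs_k+\bar\mu_k(\|c_k+G_k\bs_k\|-\|c_k\|).
\]
Multiply the merit parameter $\bar\mu_k$ by $\rho$ as many times as needed to obtain
\begin{equation}\label{eq:pred}
-\Pred_k\ge\frac{\kappa_{fcd}}2\max\left\{\|\bar\nabla\mL_k\|\min\left\{\Delta_k,\frac{\|\bar\nabla\mL_k\|}{\|\bar H_k\|}\right\},\;\bar\tau_k^+\Delta_k(\Delta_k+\|c_k\|)\right\}.
\end{equation}
The minimum is read as $\Delta_k$ if $\bar H_k=0$. The right side is positive by \eqref{eq:gate}. A displacement $\by$ \textit{passes the ratio test} if
\[
\Ared_k(\by):=\bar f(\bx_k+\by)-\bar f(\bx_k)+\bar\mu_k(\|c(\bx_k+\by)\|-\|c_k\|)\le\eta\,\Pred_k.
\]
Test $\by=\bs_k$. If it fails, $\alpha=1$, and $\|c_k\|\le r$, then test $\by=\bs_k+\bd_k$. The iteration is \textit{successful} if a test is passed, and \textit{unsuccessful} otherwise.

\medskip\noindent\textbf{Step 4: Update.}
With $\by$ the displacement that passed, set
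\[
(\bx_{k+1},\Delta_{k+1})=
\begin{cases}
(\bx_k+\by,\;\min\{\gamma\Delta_k,\Delta_{\max}\})&\text{if successful},\\
(\bx_k,\;\Delta_k/\gamma)&\text{if unsuccessful}.
\end{cases}
\]
Set $\bar\epsilon_{k+1}=\gamma\bar\epsilon_k$ if the iteration is successful and $-\Pred_k\ge\bar\epsilon_k$, and $\bar\epsilon_{k+1}=\bar\epsilon_k/\gamma$ otherwise. The merit parameter is carried over to the next iteration. From now on, $\bar\mu_k$ is its value at the end of iteration $k$.

\section{Convergence Analysis}\label{sec:4}

We work under two assumptions, in which all constants are deterministic.

\begin{assumption}\label{ass:1}
The iterates and all tested points lie in an open convex set $\Omega$. On $\Omega$, we have $f\ge f_{\inf}$, and the first derivatives of $f$ and $c$ are Lipschitz continuous. If $\alpha=1$, so are their second derivatives. There are positive constants such that, for all $k$,
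\[
\|c_k\|\le\kappa_c,\qquad\|g_k\|\le\kappa_{\nabla f},\qquad\kappa_{1,G}I\preceq G_kG_k^T\preceq\kappa_{2,G}I,
\]
and, if $\alpha=0$, $\|\bar H_k\|\le\kappa_B$.
\end{assumption}

\begin{assumption}\label{ass:2}
The loop in Step 3 terminates, and $\bar\mu_k\le\hat\mu$ for all $k$ and some constant $\hat\mu$.
\end{assumption}

These follow from Assumptions 4.1 and 4.2 of \citet{Fang2024}, both of which are hypotheses of their main theorem. The latter says that the nondecreasing sequence $\bar\mu_k$ stabilizes at a value of at most $\hat\mu$. On the failure probabilities we impose
\begin{equation}\label{eq:prob}
p<\frac1{\gamma+1}\qquad\text{and}\qquad\sqrt{p_f}<\frac{\eta}{4(\gamma+1)}.
\end{equation}
Remark \ref{rem:compare} checks that this is weaker than their condition.

\subsection{Fundamental lemmas}

Since $\Delta_k\le\Delta_{\max}$, every $\cO(\Delta_k^{j+1})$ term is also $\cO(\Delta_k^j)$. Taylor's theorem and $G_k^\dagger=\cO(1)$ give $\bd_k=\cO(\Delta_k^2)$ in \eqref{eq:soc}, and hence $\bx_{k+1}-\bx_k=\cO(\Delta_k)$. The first lemma transfers this bound to the stationarity measure, whatever the quality of the estimates.

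\begin{lemma}\label{lem:slow}
Under Assumption \ref{ass:1}, there is a constant $\Upsilon_1>0$ such that $\chi_k\le\Upsilon_1$ and $\chi_{k+1}\le\chi_k+\Upsilon_1\Delta_k$ for all $k$.
\end{lemma}

\begin{proof}
Call a sequence $u_k$ \textit{slow} if $u_k=\cO(1)$ and $u_{k+1}-u_k=\cO(\Delta_k)$. By Assumption \ref{ass:1}, $g_k$, $G_k$, and $c_k$ are slow, and so are $\nabla^2f_k$ and $\nabla^2c_k^i$ if $\alpha=1$. Sums and products of slow sequences are slow. The bounded sequence $(G_kG_k^T)^{-1}$ is slow because $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Hence $P_k$, $\bl_k$, $\nabla\mL_k$, and (if $\alpha=1$) $P_kH_kP_k$ are slow. By \eqref{eq:tau}, $\chi_k$ is slow.
\end{proof}

The second lemma says that accurate estimates lead to rejection only if the radius is not small compared with $\chi_k$.

\begin{lemma}\label{lem:reject}
Under Assumptions \ref{ass:1} and \ref{ass:2}, there is a constant $\Upsilon_2>0$ such that $\chi_k\le\Upsilon_2\Delta_k$ whenever $\E_k$ occurs and iteration $k$ is unsuccessful.
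\end{lemma}

\begin{proof}
We omit the index $k$. On $\E$ we have $\bar g-g=\cO(\Delta^{\alpha+1})$, so $\bar\nabla\mL-\nabla\mL$ and $\bar\bl-\bl$ are $\cO(\Delta)$. If $\alpha=1$, it follows that $\bar H-H=\cO(\Delta)$, and then $\bar\tau^+-\tau^+=\cO(\Delta)$ by \eqref{eq:tau}. Thus $\bar H=\cO(1)$ for both values of $\alpha$, and it suffices to prove
\begin{equation}\label{eq:goal}
\bar\nabla\mL=\cO(\Delta)\qquad\text{and}\qquad\bar\tau^+=\cO(\Delta).
\end{equation}
This is immediate if \eqref{eq:gate} fails. Otherwise, each tested displacement $\by$ failed the ratio test. As the function values have errors $\cO(\Delta^q)$, this gives
\begin{equation}\label{eq:failed}
\begin{aligned}
(1-\eta)|\Pred|&<\Ared(\by)-\Pred\\
&\le\big|f(\bx+\by)-f-\bar g^T\bs-\tfrac12\bs^T\bar H\bs\big|+\hat\mu\,\|c(\bx+\by)-c-G\bs\|+\cO(\Delta^q).
\end{aligned}
\end{equation}

For $\by=\bs$, the right side is $\cO(\Delta^2)$ by Taylor's theorem. So \eqref{eq:pred} yields $\bar\nabla\mL=\cO(\Delta)$, whichever term attains the minimum there, and also $\bar\tau^+\|c\|=\cO(\Delta)$. This proves \eqref{eq:goal} if $\alpha=0$ or $\|c\|>r$.

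In the remaining case $\alpha=1$, and $\by=\bs+\bd$ was tested too. Between $\bx+\bs$ and $\bx+\by$ the Jacobian of $c$ is $G+\cO(\Delta)$. Since $\bd=\cO(\Delta^2)$, definition \eqref{eq:soc} gives
\begin{equation}\label{eq:cexp}
c(\bx+\by)-c=c(\bx+\bs)+G\bd-c+\cO(\Delta^3)=G\bs+\cO(\Delta^3).
\end{equation}
The Hessian of $\mL(\cdot,\bl)$ has Lipschitz constant $\cO(1)$. Its gradient at $\bx$ is $g+G^T\bl=Pg$, which is orthogonal to $\bd\in\operatorname{im}G^T$. Hence
\[
\mL(\bx+\by,\bl)-\mL(\bx,\bl)=(Pg)^T\by+\tfrac12\by^TH\by+\cO(\Delta^3)=(g+G^T\bl)^T\bs+\tfrac12\bs^TH\bs+\cO(\Delta^3).
\]
Subtracting $\bl^T$ times \eqref{eq:cexp}, and then using $\bar g-g=\cO(\Delta^2)$ and $\bar H-H=\cO(\Delta)$, we get
\[
f(\bx+\by)-f=g^T\bs+\tfrac12\bs^TH\bs+\cO(\Delta^3)=\bar g^T\bs+\tfrac12\bs^T\bar H\bs+\cO(\Delta^3).
\]
The right side of \eqref{eq:failed} is therefore $\cO(\Delta^3)$. By \eqref{eq:pred}, $\bar\tau^+\Delta^2=\cO(\Delta^3)$, which proves \eqref{eq:goal}.
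\end{proof}

The third lemma rests on the fact that every increase of $\Delta_k$ or $\bar\epsilon_k$ comes with an accepted step whose predicted reduction pays for it.

\begin{lemma}\label{lem:radius}
Under Assumptions \ref{ass:1} and \ref{ass:2} and condition \eqref{eq:prob}, $\sum_{k}\mE[\Delta_k^q]<\infty$.
\end{lemma}

\begin{proof}
Let $W_k=-\Pred_k$ if iteration $k$ is successful, and $W_k=0$ otherwise. Collect the large errors in $N_k=\sum_{j=1}^3e_{k,j}\boldsymbol{1}\{e_{k,j}>\kappa_f\Delta_k^q\}$. The conditional Cauchy--Schwarz inequality, \eqref{eq:variance}, and $\bar\epsilon_k\le\gamma^k\bar\epsilon_0$ give
\begin{equation}\label{eq:noise}
\mE[N_k]\le3\sqrt{p_f}\;\mE[\bar\epsilon_k]<\infty.
\end{equation}

Suppose iteration $k$ is successful. By \eqref{eq:gate} and \eqref{eq:pred}, either $W_k\ge\frac12\kappa_{fcd}\eta^2\Delta_k^2$, or $\alpha=1$ and $W_k\ge\frac12\kappa_{fcd}\eta\Delta_k^3$. In both cases \eqref{eq:kappaf} implies
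\begin{equation}\label{eq:pay}
8\kappa_f\Delta_k^q\le\eta W_k.
\end{equation}
The passed test involves two function values, whose errors total at most $2\kappa_f\Delta_k^q+N_k\le\frac\eta4W_k+N_k$. Therefore
\[
\tfrac{3\eta}4W_k\le\mL_{\bar\mu_k}(\bx_k)-\mL_{\bar\mu_k}(\bx_{k+1})+N_k.
\]
This inequality holds trivially for unsuccessful iterations as well. Since $\bar\mu_k$ is nondecreasing, summation by parts (with $\bar\mu_{-1}=0$) gives $\sum_{k<n}\bar\mu_k(\|c_k\|-\|c_{k+1}\|)\le\sum_{k<n}(\bar\mu_k-\bar\mu_{k-1})\|c_k\|\le\hat\mu\kappa_c$. Hence
\begin{equation}\label{eq:budget}
\frac{3\eta}4\sum_{k<n}W_k\le f_0-f_{\inf}+\hat\mu\kappa_c+\sum_{k<n}N_k.
\end{equation}
In particular, each $W_k$ is integrable.

By Step 4 and \eqref{eq:pay}, every iteration satisfies
\begin{equation}\label{eq:recursions}
\bar\epsilon_{k+1}\le\gamma^{-1}\bar\epsilon_k+(\gamma-\gamma^{-1})W_k\qquad\text{and}\qquad\Delta_{k+1}^q\le\gamma^{-q}\Delta_k^q+\frac{\gamma^q\eta}{8\kappa_f}W_k.
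\end{equation}
Applying \eqref{eq:sum} to the first recursion gives $\sum_{k<n}\bar\epsilon_k\le\frac{\gamma\bar\epsilon_0}{\gamma-1}+(\gamma+1)\sum_{k<n}W_k$. We take expectations in \eqref{eq:budget} and insert \eqref{eq:noise} and this bound, to obtain
\[
3\Big(\frac\eta4-(\gamma+1)\sqrt{p_f}\Big)\sum_{k<n}\mE[W_k]\le f_0-f_{\inf}+\hat\mu\kappa_c+\frac{3\gamma\bar\epsilon_0}{\gamma-1}.
\]
The factor on the left is positive by \eqref{eq:prob}, so $\sum_k\mE[W_k]<\infty$. Now apply \eqref{eq:sum} to the second recursion in \eqref{eq:recursions} and take expectations.
\end{proof}

\subsection{Global almost sure convergence}

We can now treat both orders of stationarity at once.

\begin{theorem}[First- and second-order convergence of the whole sequence]\label{thm:main}
Under Assumptions \ref{ass:1} and \ref{ass:2} and condition \eqref{eq:prob},
\[
\sum_{k=0}^\infty\mE[\chi_k^q]<\infty.
\]
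Consequently, $\|\nabla\mL_k\|\to0$ almost surely and, if $\alpha=1$, also $\tau_k^+\to0$ almost surely.
\end{theorem}

\begin{proof}
Let $V_k=\chi_k^{q+1}/\Delta_k$. It is integrable because $\chi_k\le\Upsilon_1$ and $\Delta_k\ge\gamma^{-k}\Delta_0$. The condition $p<1/(\gamma+1)$ says that $\theta_0:=\gamma^{-1}+(\gamma-\gamma^{-1})p<1$. Fix a constant $M\ge\max\{\Upsilon_2,\gamma\Upsilon_1/\Delta_{\max}\}$ so large that
\[
\theta:=(1+\Upsilon_1/M)^{q+1}\theta_0<1.
\]
Note that $\Delta_{k+1}\ge\Delta_k/\gamma$ always holds. We distinguish two $\F_{k-1}$-measurable cases.

\smallskip\noindent$\bullet$ \textbf{Case 1: $\chi_k\le M\Delta_k$.}
Lemma \ref{lem:slow} gives $\chi_{k+1}\le(M+\Upsilon_1)\Delta_k$, so $V_{k+1}\le\gamma(M+\Upsilon_1)^{q+1}\Delta_k^q$.

\smallskip\noindent$\bullet$ \textbf{Case 2: $\chi_k>M\Delta_k$.}
Lemma \ref{lem:slow} gives $\chi_{k+1}\le(1+\Upsilon_1/M)\chi_k$ and $\gamma\Delta_k<\gamma\Upsilon_1/M\le\Delta_{\max}$. On $\E_k$ the iteration is successful by Lemma \ref{lem:reject}, and so $\Delta_{k+1}=\gamma\Delta_k$. By \eqref{eq:good}, $\mE[1/\Delta_{k+1}\mid\F_{k-1}]\le\theta_0/\Delta_k$. Hence $\mE[V_{k+1}\mid\F_{k-1}]\le\theta V_k$.

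\smallskip\noindent Together, the two cases give
\[
\mE[V_{k+1}]\le\theta\,\mE[V_k]+\gamma(M+\Upsilon_1)^{q+1}\,\mE[\Delta_k^q].
\]
By \eqref{eq:sum} and Lemma \ref{lem:radius}, $\sum_k\mE[V_k]<\infty$. We have $\chi_k^q\le V_k$ if $\chi_k\ge\Delta_k$, and $\chi_k^q\le\Delta_k^q$ otherwise, so $\sum_k\mE[\chi_k^q]<\infty$. By monotone convergence, $\sum_k\chi_k^q$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero.
\end{proof}

\begin{remark}[The original theorem is a special case]\label{rem:compare}
Besides their Assumptions 4.1 and 4.2, Theorems 4.15 and 4.17 of \citet{Fang2024} require $p\le\frac{(1-\nu)^2}{16\nu^2}(1-\frac1\gamma)^2$, where $\nu\in(0,1)$ satisfies $\nu/(1-\nu)\ge2\gamma/\eta$ and a further lower bound. It follows that
\[
\max\{p,\sqrt{p_f}\}\le\sqrt p\le\frac{\eta}{8\gamma}\Big(1-\frac1\gamma\Big)<\frac{\eta}{4(\gamma+1)},
\]
which implies \eqref{eq:prob}. Theorem \ref{thm:main} thus contains both results. For $\eta=0.4$ and $\gamma=1.5$, their condition forces $p\le1/8100$, while \eqref{eq:prob} asks for $p<0.4$ and $p_f<0.0016$.

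Their curvature statement, like ours, concerns $\alpha=1$, which is a hypothesis of the lemma it relies on (their Lemma 4.9). It cannot hold for $\alpha=0$: with exact estimates, a run started at a KKT point with $\tau_0^+>0$ never passes \eqref{eq:gate} and never moves.
\end{remark}

\begin{remark}[Complexity]
By Markov's inequality, the expected number of indices $k$ with $\chi_k>\varepsilon$, counted over the entire run, is at most $\varepsilon^{-q}\sum_k\mE[\chi_k^q]$. It is thus at most a constant times $\varepsilon^{-2}$ for $\alpha=0$ and $\varepsilon^{-3}$ for $\alpha=1$. These are the orders obtained for first hitting times, in related settings, by \citet{Blanchet2019} and \citet{Fang2025}.
\end{remark}

\section{Conclusion}\label{sec:5}

The convergence of TR-SQP-STORM follows from three facts. The stationarity measure moves by $\cO(\Delta_k)$ per iteration, accurate iterations succeed when the radius is small relative to that measure, and $\Delta_k^q$ is summable in expectation. A single recursion for $\chi_k^{q+1}/\Delta_k$ combines them and gives first- and second-order convergence of the whole sequence. As in the original theorem, boundedness of the merit parameter is an assumption; sufficient conditions for it are given in \citet[Section 4.3]{Fang2024}.

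\end{document}
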